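\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Improved estimation of powers of ordered exponential scale parameters: short proofs without likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Consider two shifted exponential populations whose scale parameters satisfy $\sigma_1\le\sigma_2$. Mondal (2026) showed that, under a convex scale invariant loss, an equivariant estimator of a positive power $\sigma_i^k$ is improved by truncating it at a pooled estimator. We prove this theorem from a tangent line inequality and one change of variables. The argument needs no conditional risk minimizers, no differentiation under the integral sign and no likelihood ratio lemma, and it treats the several versions of the theorem together. We also prove the companion theorem on smooth improvements of the best affine equivariant estimator, by one application of Fubini's theorem. That proof does not differentiate the shrinkage function and does not use the gamma form of the distributions.
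\end{abstract}
\end{frontmatter}

\section{Introduction}
In life testing it is often known beforehand which of two populations has the larger scale, and the sample from either population then carries information about the other. Two classical methods turn this information into a reduction of risk. The first, due to Stein \cite{stein} and Brewster and Zidek \cite{bz}, truncates a given estimator. It was applied to ordered exponential parameters by Vijayasree et al.\ \cite{vms}, and under a general loss by Patra et al.\ \cite{pkp}. Garg and Misra \cite{gm1} formulated it for general bivariate models. The second is the integral expression of risk difference (IERD) of Kubokawa \cite{k1,k2}, which gives a class of improved estimators containing the smooth estimator of \cite{bz}. Kubokawa and Saleh \cite{ks} and Garg and Misra \cite{gm2} developed it for ordered parameters, and Kourouklis \cite{kour} recently extended it to scale mixtures. Mondal \cite{mondal} used both methods to estimate positive powers of two ordered exponential scale parameters.

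The proofs in \cite{mondal} follow the standard pattern. For truncation, one computes a conditional distribution, locates the minimizer of the conditional risk at every parameter value, and orders these minimizers by a likelihood ratio lemma. The lemma used in \cite{mondal} is Lemma A.2 of \cite{bk}, applied to one nuisance parameter at a time. The general treatment in \cite[Theorems 3.1.1 and 3.1.2]{gm1} has the same steps. For the IERD method, one differentiates the shrinkage function and transfers a sign condition from the boundary of the parameter space to its interior by a second monotone ratio argument; see \cite{ks,gm2}. We show that in the present problem convexity of the loss makes both comparisons unnecessary. The estimators and the domination results are those of \cite{mondal}; our contribution is the proofs.

For $i=1,2$, take independent samples of sizes $p_i\ge2$ from the densities
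\[
\sigma_i^{-1}\exp\{-(x-\mu_i)/\sigma_i\},\qquad x>\mu_i,
\]
where $\mu_1,\mu_2\in\mathbb R$ and $0<\sigma_1\le\sigma_2$ are unknown. Let $X_i$ be the minimum of the $i$th sample and $S_i$ the sum of the excesses over it. The four statistics are independent and jointly sufficient. The variable $X_i-\mu_i$ is exponential with mean $\sigma_i/p_i$, and $V_i=S_i/\sigma_i\sim Gamma(p_i-1,1)$. Put $\eta=\sigma_1/\sigma_2\le1$ and fix $k>0$. An estimator $\delta$ of $\sigma_i^k$ has risk $R(\delta)=EL(\delta/\sigma_i^k)$, where we assume the following.
\begin{itemize}
\item[(A1)] The loss $L:(0,\infty)\to[0,\infty)$ is convex and vanishes at $1$.
\item[(A2)] The integrals below that involve $L$ or $L'$ converge absolutely.
\end{itemize}
At a corner of $L$, if there is one, $L'$ means the right derivative. Thus $L'$ is nondecreasing, and
\begin{equation}\label{tangent}
L(y)-L(x)\ge(y-x)L'(x),\qquad x,y>0.
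\end{equation}
If $L$ is strictly convex, this inequality is strict for $y\ne x$.

All the constants we need come from one equation. As in \cite{mondal} we take it to be solvable, and we write $a_n>0$ for a solution of
\begin{equation}\label{root}
M_n(a_n)=0,\qquad\text{where}\quad M_n(a)=\int_0^\infty L'(aq^k)\,q^{n+k-1}e^{-q}\,dq .
\end{equation}
In particular, $d_{0i}=a_{p_i-1}$ satisfies $E[V_i^kL'(d_{0i}V_i^k)]=0$. By \eqref{tangent}, $\delta_{0i}=d_{0i}S_i^k$ has the least risk among the multiples of $S_i^k$, so it is the best affine equivariant estimator (BAEE). The other constants of \cite{mondal} are
\[
\alpha_1=\beta_1=a_{p_1+p_2-2},\qquad \alpha_2=a_{p_1+p_2-1},\qquad \alpha_4=a_{p_1+p_2},\qquad \beta_2=a_{p_2}.
\]

\begin{example}\label{losses}
For the quadratic loss $(t-1)^2$, the entropy loss $t-\ln t-1$ and the symmetric loss $t+1/t-2$, the constant $a_n$ equals, respectively,
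\[
\frac{\Gamma(n+k)}{\Gamma(n+2k)},\qquad \frac{\Gamma(n)}{\Gamma(n+k)},\qquad \sqrt{\frac{\Gamma(n-k)}{\Gamma(n+k)}}\quad(n>k).
\]
\end{example}

Section \ref{sec2} proves the main result, the truncation theorem for $\sigma_1^k$, and then the theorem on smooth improvements. Section \ref{sec3} gives their counterparts for $\sigma_2^k$. Section \ref{sec4} compares the arguments with the earlier ones. No result from the cited papers is used in the proofs.

\section{Improved estimation of $\sigma_1^k$}\label{sec2}
Let $J\subseteq\{1,2\}$ index the sample minima that the estimator may use. With $T=S_2/S_1$ and $T_j=X_j/S_1$, define
\[
\mathcal D_J=\left\{\varphi\big(T,(T_j)_{j\in J}\big)S_1^k:\ \varphi\text{ is positive and measurable}\right\}.
\]
Its members are the positive measurable functions of $Z=(S_1,S_2,(X_j)_{j\in J})$ that are homogeneous of degree $k$, that is, $\delta(qz)=q^k\delta(z)$ for $q>0$. Put
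\[
U=S_1+S_2+\sum_{j\in J}p_jX_j,\qquad n=p_1+p_2-2+|J|.
\]
The cases $J=\emptyset$, $\{1\}$ and $\{1,2\}$ of the next theorem are Theorems 2.1, 2.3 and 2.6 of \cite{mondal}. The case $J=\{2\}$ covers the class considered in Corollary 2.5 there.

\begin{theorem}\label{main}
For $\delta\in\mathcal D_J$, let
\[
\delta^*=\begin{cases}\min\{\delta,\,a_nU^k\},& X_j>0\text{ for all }j\in J,\\ \delta,&\text{otherwise.}\end{cases}
\]
Then $R(\delta^*)\le R(\delta)$ for all $\mu_1,\mu_2$ and all $\sigma_1\le\sigma_2$. If $L$ is strictly convex, the inequality is strict wherever $P(\delta^*\ne\delta)>0$.
\end{theorem}

\begin{proof}
Both estimators are homogeneous, so we may assume $\sigma_1=1$. They agree outside the positive orthant. On that orthant $Z$ has density
\begin{equation}\label{density}
C\,s_1^{p_1-2}s_2^{p_2-2}e^{-Q(z)}\,\mathbf 1\{x_j>\mu_j,\ j\in J\},\qquad
Q(z)=\frac{s_1}{\sigma_1}+\frac{s_2}{\sigma_2}+\sum_{j\in J}\frac{p_jx_j}{\sigma_j},
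\end{equation}
where $C$ does not depend on $z$. The order restriction gives $Q\le U$ there. Let $h=\delta-\delta^*\ge0$. Where $h>0$ we have $\delta^*=a_nU^k\ge a_nQ^k$. Hence, by \eqref{tangent}, on the whole orthant
\begin{equation}\label{pointwise}
L(\delta)-L(\delta^*)\ \ge\ hL'(\delta^*)\ \ge\ hL'(a_nQ^k).
\end{equation}

Write $z=q\omega$, with $q>0$ and $\omega$ in the simplex $\{Q=1\}$. The Jacobian is proportional to $q^{|J|+1}$, and the indicator in \eqref{density} says that $q>b(\omega)$ for some $b(\omega)\ge0$. So the distribution \eqref{density} becomes $q^{n-1}e^{-q}\mathbf 1\{q>b(\omega)\}\,dq\,m(d\omega)$ for a positive measure $m$. Since $h(q\omega)=q^kh(\omega)$, integrating \eqref{pointwise} first in $q$ and then in $\omega$ gives
\begin{equation}\label{rays}
R(\delta)\ \ge\ R(\delta^*)+\int h(\omega)\left\{\int_{b(\omega)}^\infty L'(a_nq^k)\,q^{n+k-1}e^{-q}\,dq\right\}m(d\omega).
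\end{equation}
The inner integrand is nonpositive up to some point and nonnegative after it, and by \eqref{root} its integral over $(0,\infty)$ is zero. Its integral over any half-line $(b,\infty)$ is therefore nonnegative, and $R(\delta)\ge R(\delta^*)$. For strictly convex $L$, the first inequality in \eqref{pointwise} is strict where $h>0$, which gives the last assertion.
\end{proof}

\begin{corollary}
Let $L$ be strictly convex. Then $a_n<d_{01}$ for each $J$, and the truncation of the BAEE $\delta_{01}$ has strictly smaller risk than $\delta_{01}$ at every parameter point.
\end{corollary}

\begin{proof}
Take independent $Y\sim Gamma(p_1+k-1,1)$ and $Y'\sim Gamma(n-p_1+1,1)$. Then
\[
M_n(d_{01})/\Gamma(n+k)=EL'\big(d_{01}(Y+Y')^k\big)>EL'(d_{01}Y^k)=0,
\]
so $a_n<d_{01}$. Truncation thus occurs when $X_j>0$ for $j\in J$ and $S_1$ is large enough compared with the other coordinates of $Z$. This event has positive probability.
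\end{proof}

\begin{remark}\label{sharp}
The threshold cannot be lowered. Let $L$ be strictly convex, and fix a parameter point with $\sigma_1=1$ and $\mu_1=\mu_2=0$. Then $b\equiv0$ and the inner integral in \eqref{rays} vanishes. Taking the tangent at $a_nQ^k$ shows that $a_nQ^k$ is the almost surely unique best member of $\mathcal D_J$ at this point. When $\sigma_2=\sigma_1$, it equals $a_nU^k$.
\end{remark}

\begin{remark}
For $k<0$, Theorem \ref{main} holds with $\max$ in place of $\min$. In that case $h\le0$ and $a_nU^k\le a_nQ^k$, so \eqref{pointwise} is unchanged, while the inner integral in \eqref{rays} is nonpositive.
\end{remark}

We turn to the class that contains the smooth improved estimator. Let $T_0=V_2/V_1=\eta T$, and define the parameter-free function
\[
H(c,t)=E\left[V_1^kL'(cV_1^k)\,\mathbf 1\{T_0<t\}\right],\qquad c>0,\quad 0\le t\le\infty.
\]
It is nondecreasing in $c$ and continuous in $t$, and $H(c,0)=0$. The following result is Theorem 2.8 of \cite{mondal}, in which the integral in condition (ii) is a positive multiple of $H(\varphi(t),t)$. We add a criterion for strict improvement.

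\begin{theorem}\label{smooth1}
Suppose that $\varphi:(0,\infty)\to(0,\infty)$ has the following properties.
\begin{enumerate}
\item[(i)] $\varphi$ is nondecreasing, and $\varphi(t)\to d_{01}$ as $t\to\infty$.
\item[(ii)] $H(\varphi(t),t)\ge0$ for all $t>0$.
\end{enumerate}
Then $\delta_\varphi=\varphi(T)S_1^k$ satisfies $R(\delta_\varphi)\le R(\delta_{01})$ for $\sigma_1\le\sigma_2$. The inequality is strict if $L$ is strictly convex, $\varphi$ is not constant and $\sigma_1<\sigma_2$.
\end{theorem}

\begin{proof}
For $0<c<d_{01}$, let $t_c=\sup\{t:\varphi(t)<c\}<\infty$, with $\sup\emptyset=0$. Up to a null set, $\{\varphi(T)<c\}=\{T_0<\eta t_c\}$. Therefore
\begin{equation}\label{levels}
R(\delta_{01})-R(\delta_\varphi)=E\int_{\varphi(T)}^{d_{01}}V_1^kL'(cV_1^k)\,dc=\int_0^{d_{01}}H(c,\eta t_c)\,dc .
\end{equation}
Fubini's theorem applies because, by (A1), the inner integral of the absolute value is at most the sum of the two losses. For $0<t<t_c$ we have $\varphi(t)<c$, and so
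\[
H(c,t)\ \ge\ H(\varphi(t),t)\ \ge\ 0 .
\]
By continuity $H(c,\cdot)\ge0$ on $[0,t_c]$. This interval contains $\eta t_c$, so \eqref{levels} is nonnegative.

Under the additional hypotheses, $0<\eta t_c<t_c$ for an interval of values of $c$. For these $c$, the first inequality in the last display is strict at $t=\eta t_c$.
\end{proof}

For completeness we verify that the class contains the Brewster--Zidek type estimator.

\begin{corollary}\label{bz1}
Let $L$ be strictly convex. For each $t>0$, the equation $H(c,t)=0$ has a unique root $c=\varphi_*(t)$. The estimator $\varphi_*(T)S_1^k$ dominates $\delta_{01}$. It is generalized Bayes for the prior density $(\sigma_1\sigma_2)^{-1}$ on $\{\mu_1,\mu_2\in\mathbb R,\ 0<\sigma_1\le\sigma_2\}$.
\end{corollary}

\begin{proof}
Let $n=p_1+p_2-2$. The substitution $u=v_2/v_1$, $q=v_1+v_2$ gives, for a constant $C>0$,
\[
H(c,t)=C\int_0^t u^{p_2-2}(1+u)^{-n-k}M_n\big(c(1+u)^{-k}\big)\,du .
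\]
The last factor is strictly decreasing in $u$. Hence $H(a_n,t)<0$ for $t>0$, and
\begin{equation}\label{cross}
H(c,t)=0,\quad 0<s<t\le\infty\quad\Longrightarrow\quad H(c,s)>0 .
\end{equation}
Since $H(d_{01},\infty)=0$, this gives $H(d_{01},t)>0$ for $0<t<\infty$. As $H(\cdot,t)$ is continuous and strictly increasing, it has a unique root $\varphi_*(t)\in(a_n,d_{01})$. By \eqref{cross}, $\varphi_*$ is strictly increasing. If $c<d_{01}$, then $H(c,\infty)<0$, so $\varphi_*(t)>c$ for large $t$. Thus $\varphi_*(t)\to d_{01}$, and Theorem \ref{smooth1} applies.

The density of $X_i$ integrates to one over $\mu_i$. The substitution $v_i=s_i/\sigma_i$ then shows that the posterior law of $(s_1/\sigma_1,s_2/\sigma_2)$ is the law of $(V_1,V_2)$ given $T_0\le t=s_2/s_1$. The posterior loss of $cs_1^k$ is $E[L(cV_1^k)\mid T_0\le t]$, which by \eqref{tangent} is least at $c=\varphi_*(t)$.
\end{proof}

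\begin{example}
Let $I_r(t)=\Gamma(p_1+p_2+r-2)\,B_{t/(1+t)}(p_2-1,p_1+r-1)$, where $B_x$ is the incomplete beta function. For the three losses of Example \ref{losses}, $\varphi_*$ equals $I_k/I_{2k}$, $I_0/I_k$ and $(I_{-k}/I_k)^{1/2}$, respectively. The last case requires $p_1>k+1$.
\end{example}

\section{Improved estimation of $\sigma_2^k$}\label{sec3}
Put $W=S_1/S_2$ and $W_1=X_2/S_2$, and let $\xi$ denote a positive measurable function. The two parts of the next theorem correspond to Theorems 3.1 and 3.3 of \cite{mondal}.

\begin{theorem}\label{main2}
In each of the following cases, $R(\delta^*)\le R(\delta)$ for all $\mu_1,\mu_2$ and all $\sigma_1\le\sigma_2$.
\begin{enumerate}
\item[(i)] $\delta=\xi(W)S_2^k$ and $\delta^*=\max\{\delta,\,a_{p_1+p_2-2}(S_1+S_2)^k\}$.
\item[(ii)] $\delta=\xi(W_1)S_2^k$, with $\delta^*=\min\{\delta,\,a_{p_2}(S_2+p_2X_2)^k\}$ if $X_2>0$ and $\delta^*=\delta$ otherwise.
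\end{enumerate}
If $L$ is strictly convex, the inequality is strict wherever $P(\delta^*\ne\delta)>0$.
\end{theorem}

\begin{proof}
Assume $\sigma_2=1$ and put $h=\delta-\delta^*$.

(i) Use \eqref{density} with $J=\emptyset$. Now $Q\ge U$ and $h\le0$. Where $h<0$ we have $\delta^*=a_nU^k\le a_nQ^k$, so \eqref{pointwise} holds again. It yields \eqref{rays} with $b\equiv0$, and the inner integral is zero.

(ii) On the positive quadrant, $(S_2,X_2)$ has density $Cs_2^{p_2-2}e^{-Q}\mathbf 1\{x_2>\mu_2\}$ with $Q=s_2+p_2x_2$. Here $h\ge0$, and $\delta^*=a_{p_2}Q^k$ where $h>0$. The Jacobian is proportional to $q$, so \eqref{pointwise} and \eqref{rays} hold with $n=p_2$. The inner integral is nonnegative as before.

In both cases strictness comes from the first inequality in \eqref{pointwise}.
\end{proof}

\begin{remark}
Theorem 3.3 of \cite{mondal} does not define its threshold. Part (ii) uses the one produced by the proof indicated there, namely $\beta_2(1+p_2W_1)^kS_2^k$ on $\{W_1>0\}$. Corollary 3.4 of that paper is printed without the factor $p_2$. For general $\xi$ the factor is needed: by the argument of Remark \ref{sharp}, when $\mu_2=0$ and $L$ is strictly convex, the estimator $\beta_2(S_2+p_2X_2)^k$ is made strictly worse by truncation at $\beta_2(S_2+X_2)^k$.
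\end{remark}

Next let $W_0=V_1/V_2=W/\eta$ and
\[
K(c,w)=E\left[V_2^kL'(cV_2^k)\,\mathbf 1\{W_0>w\}\right],\qquad c>0,\quad 0\le w\le\infty.
\]
This function is nondecreasing in $c$ and continuous in $w$, and $K(c,\infty)=0$. In this notation Theorem 3.5 of \cite{mondal}, with a criterion for strictness added, reads as follows.

\begin{theorem}\label{smooth2}
Suppose that $\xi:(0,\infty)\to(0,\infty)$ has the following properties.
\begin{enumerate}
\item[(i)] $\xi$ is nondecreasing, and $\xi(w)\to d_{02}$ as $w\to0$.
\item[(ii)] $K(\xi(w),w)\le0$ for all $w>0$.
\end{enumerate}
Then $\delta_\xi=\xi(W)S_2^k$ satisfies $R(\delta_\xi)\le R(\delta_{02})$ for $\sigma_1\le\sigma_2$. The inequality is strict if $L$ is strictly convex, $\xi$ is not constant and $\sigma_1<\sigma_2$.
\end{theorem}

\begin{proof}
For $c>d_{02}$, let $w_c=\inf\{w:\xi(w)>c\}>0$, with $\inf\emptyset=\infty$. As in \eqref{levels},
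\[
R(\delta_\xi)-R(\delta_{02})=E\int_{d_{02}}^{\xi(W)}V_2^kL'(cV_2^k)\,dc=\int_{d_{02}}^\infty K(c,w_c/\eta)\,dc .
\]
For $w_c<w<\infty$ we have $K(c,w)\le K(\xi(w),w)\le0$. So $K(c,\cdot)\le0$ on $[w_c,\infty]$, which contains $w_c/\eta$. Under the additional hypotheses, $w_c<w_c/\eta<\infty$ for an interval of values of $c$, and $K(c,w_c/\eta)<0$ for these $c$.
\end{proof}

\begin{corollary}
Let $L$ be strictly convex. For each $w>0$, the equation $K(c,w)=0$ has a unique root $c=\xi_*(w)$. The estimator $\xi_*(W)S_2^k$ dominates $\delta_{02}$ and is generalized Bayes for the prior of Corollary \ref{bz1}.
\end{corollary}

\begin{proof}
With $n=p_1+p_2-2$ and a constant $C>0$,
\[
K(c,w)=C\int_w^\infty u^{p_1-2}(1+u)^{-n-k}M_n\big(c(1+u)^{-k}\big)\,du .
\]
Thus $K(c,w)=0$ implies $K(c,s)<0$ for $0\le w<s<\infty$. Since $K(d_{02},0)=0$, we get $K(d_{02},w)<0$ for $0<w<\infty$, while $K(c,w)>0$ for large $c$ by monotone convergence. So a unique root $\xi_*(w)>d_{02}$ exists, and it is strictly increasing in $w$. If $c>d_{02}$, then $K(c,0)>0$, so $\xi_*(w)<c$ for small $w$. Hence Theorem \ref{smooth2} applies. The posterior loss of $cs_2^k$ is $E[L(cV_2^k)\mid W_0\ge s_1/s_2]$, which is least at $c=\xi_*(s_1/s_2)$.
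\end{proof}

\section{Concluding remarks}\label{sec4}
We have reproved the truncation theorems and the IERD theorems of \cite{mondal}, for every positive power, all location parameters and the whole class of convex losses. The results there on double shrinkage and Pitman closeness are separate statements and have not been considered.

Working along rays in Theorem \ref{main} is Stein's idea \cite{stein} of conditioning on a scale invariant statistic, and the sign of the tail integral is the most elementary case of the familiar single crossing principle. The saving comes from using the order restriction before integrating, as the pointwise inequality $Q\le U$. After that the locations only move a lower limit of integration. The family of conditional minimizers in \cite{mondal,gm1}, the assumption that they exist and are unique, and the lemma that orders them all drop out.

Writing a risk difference as an integral is Kubokawa's idea \cite{k1}. Marchand and Strawderman \cite{ms} combined it with convexity of the loss for a location parameter with a known lower bound. In \eqref{levels} we integrate over the values of $\varphi$ instead of its argument, so $\varphi$ may have jumps or a singular part. The order restriction then enters only through $\eta t_c\le t_c$. Consequently Theorems \ref{smooth1} and \ref{smooth2} hold, with the same proofs, for any pair of positive pivots $(V_1,V_2)$ whose ratio has no atoms, whether independent or not. For these two implications under convex loss, monotone ratio hypotheses like those of \cite{ks,gm2} are unnecessary. Our arguments do rely on convexity, and they do not replace the likelihood ratio method for the nonconvex bowl-shaped losses allowed in \cite{k1,ks}.

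\end{document}
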